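\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\JTF}{J^{\mathrm{TF}}}

\title{Scheduling without Tolls in Bottleneck Networks:\\
The Exact Price of Strategyproofness under\\ Piecewise Linear Schedule Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An operator assigns routes and arrival times to the users of a capacitated network. It observes their origins and destinations but not their preferred arrival times. Tolls can elicit these times and implement the dynamic system optimum (DSO). We determine how much is lost in the worst case when no money may change hands. Users are nonatomic and risk neutral, and they share the classical piecewise linear schedule cost with early and late penalties $\beta$ and $\gamma$. The operator may use lotteries and impose waiting, which counts in full as social cost. We prove that on every network, and for every distribution of preferred times, some toll-free mechanism is strategyproof for price-taking users, reproduces the DSO flow, and costs at most $2+\max\{\gamma/\beta,\beta/\gamma\}$ times the optimum. For every $\beta$ and $\gamma$ this factor is the best possible, already on tandem bottlenecks with constant capacities. The guarantee extends to slot reporting with errors linear in the slot width. Without lotteries, or with a quadratic schedule cost, the ratio can be arbitrarily large at a single bottleneck.
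\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

A reservation system lets an operator decide when each vehicle uses each link. Such an operator needs no toll to prevent queues. It still has to learn when each user wants to arrive, and a user who expects to be scheduled too early has a reason to report a later time.

Sakai and Kawase \cite{SK} isolate this second function of the toll. They consider one bottleneck, smooth strictly convex schedule costs, and reports restricted to time slots. With a shadow price toll, and under conditions on demand and curvature, the gain from misreporting vanishes quadratically in the slot width. When the toll is removed and the assignment is kept, the gain stays bounded away from zero.

Their comparison shows that one assignment rule needs a toll. An operator who cannot charge would, however, use a different rule. It could allocate popular times by lottery, or make users wait for them. The value of tolling is the gap between the DSO and the \emph{best} such rule. There are reasons to expect this gap to be unbounded. A small excess of demand can sustain a long queue, and a displaced user can displace others in turn. We ask whether the gap is bounded and, if so, what its worst value is.

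\subsection{Main Results}

We answer both questions for the piecewise linear schedule cost of \cite{Vickrey,ADL}. Users are nonatomic and risk neutral, they have common penalties $\beta$ and $\gamma$, and their origins and destinations are observable. Put
\[
\kappa=\max\{\gamma/\beta,\ \beta/\gamma\}.
\]
Let $J^*$ be the DSO cost. Let $\JTF$ be the infimum of the social cost, imposed waiting included, over toll-free mechanisms that are strategyproof for price-taking users. Our main result is
\begin{equation}\label{eq:main}
\sup\ \frac{\JTF}{J^*}=2+\kappa ,
\end{equation}
where the supremum is over all networks and demands with $J^*>0$.

First, we prove the upper bound (Theorem~\ref{thm:upper}). It allows any topology, route choice, many origin-destination pairs, time-varying capacities and slack periods. The distribution of preferred times is arbitrary. The mechanism keeps the DSO flow on every route at every time and changes only who makes which trip.

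Second, we prove the matching lower bound for every $\beta$ and $\gamma$ (Theorem~\ref{thm:lower}). It covers all toll-free mechanisms, including those that depart from the DSO flow.

Third, we show that the lotteries and the shape of the cost both matter (Proposition~\ref{prop:example}). At one bottleneck, deterministic mechanisms can be arbitrarily worse than the DSO on instances where a lottery attains it. With a quadratic cost, all toll-free mechanisms can be arbitrarily worse.

\subsection{Related Work}

In the classical bottleneck model with identical users, the untolled equilibrium costs twice the optimum \cite{Vickrey,ADL}. With heterogeneous preferred times, the optimum is an optimal transport problem \cite{Akamatsu}. Sakai, Akamatsu and Satsukawa \cite{SAS} solve it on corridors and give conditions under which the untolled equilibrium replaces tolls by queues of equal cost. Liu, Yang and Yin \cite{LYY} bound the efficiency of highway reservations and turn to auctions to limit the loss from heterogeneity. Elokda et al.\ \cite{CARMA} use nonmonetary credits that link trips on different days. Our mechanisms concern a single day.

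Imposed waiting is a form of money burning. Hartline and Roughgarden \cite{HR} show that burning payments can lose a logarithmic factor of the surplus in multi-unit auctions. Our objective is a cost, and our users differ in what they want rather than in how much they want it.

Hougaard, Moreno-Ternero and {\O}sterdal \cite{HMO} study lotteries that minimize the total gap between preferred and assigned slots on a line. Caragiannis et al.\ \cite{CFFHT} initiate the study of truthful metric matching without money. When only rankings are reported, Charikar et al.\ \cite{CHHHR} prove that truthful or envy-free mechanisms for $n$ agents lose a factor $2^{\Omega(\sqrt{\log n})}$. Their argument lets an agent imitate a large, well served group, and our lower bound uses the same idea. Our users report positions on the time axis, so their impossibility result does not apply. On the line, rankings suffice for a factor of $3$ if incentives are ignored \cite{FGLRV}.

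We know of no published constant bound relative to the DSO for toll-free mechanisms with arbitrary private preferred times, even at one bottleneck. Our proof treats the incentive constraints by duality, in the tradition of \cite{Myerson,CDW}, and one step resembles Myerson's ironing. Its new ingredient is a random monotone rearrangement of the schedule (Lemma~\ref{lem:key}).

\subsection{Paper Organization}

Section~\ref{sec:model} states the model and Section~\ref{sec:mech} the mechanism. Sections~\ref{sec:sp} and~\ref{sec:eff} treat strategyproofness and efficiency. Section~\ref{sec:disc} returns to the role of the toll, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendix.

\section{Basic Assumptions}\label{sec:model}

\subsection{Network}

There are finitely many user classes $w$, one for each origin-destination pair. Class $w$ has mass $N_w>0$ and a finite route set $\mathcal R_w$. We write $N=\sum_wN_w$. Route $r$ has free-flow cost $e_r\ge0$. A \emph{trip} $(r,t)$ consists of a route and an arrival time in a compact interval $\T$. The free-flow travel times determine when the trip passes each link.

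A \emph{flow} $\rho=(\rho_w)$ gives each class a measure of mass $N_w$ on $\mathcal R_w\times\T$. It is \emph{feasible} if the passage rate on each link never exceeds the capacity of that link, which may vary over time. We assume that a feasible flow exists.

\subsection{Users and Schedule Delay Cost}

\begin{assumption}[Users]\label{asm:users}
Users are nonatomic, all of them travel, and each minimizes expected cost. A user's class is observable. The preferred arrival time $\theta\in\T$, called the type, is private. The types in class $w$ follow an arbitrary measure $\nu_w$ of mass $N_w$.
\end{assumption}

\begin{assumption}[Schedule delay cost]\label{asm:cost}
The trip $(r,t)$ costs type $\theta$ the amount $c(\theta,t)+e_r$, where
\[
c(\theta,t)=\beta(\theta-t)_++\gamma(t-\theta)_+,\qquad \beta,\gamma>0 .
\]
\end{assumption}

Let $J(\rho)$ be the least total cost of matching each $\nu_w$ with $\rho_w$. The DSO cost $J^*$ is the minimum of $J(\rho)$ over feasible flows. The minimum exists by weak compactness.

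\section{The Toll-Free Mechanism}\label{sec:mech}

\subsection{Operational Rules}\label{sec:rules}

A \emph{contract} $(x,b)$ consists of a lottery $x$ over trips and a waiting cost $b\ge0$. The waiting takes place before departure and uses no link capacity. Type $\theta$ evaluates the contract by
\[
W(\theta;x,b)=b+\int\bigl(c(\theta,t)+e_r\bigr)\dd x(r,t).
\]

\begin{definition}[Toll-free mechanism]
A toll-free mechanism assigns, measurably and within each class, a contract $(x_\theta,b_\theta)$ to each report $\theta\in\T$, so that the flow $\rho_w=\int x_\theta\dd\nu_w(\theta)$ is feasible. Its social cost is $\sum_w\int W(\theta;x_\theta,b_\theta)\dd\nu_w(\theta)$.
\end{definition}

Unlike a toll, $b$ is received by nobody and remains in the social cost. The contracts may depend on the distribution of reports, which no single user can change.

For a slot width $\Delta$ dividing the length of $\T$, the \emph{slot mechanism} operates as follows.
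\begin{enumerate}
\item Each user reports a slot. The operator treats its midpoint as the user's type.
\item The operator computes a DSO flow for these types.
\item For each class, it solves problem \eqref{eq:LP} below with this flow. The solution gives a contract to each occupied slot. An empty slot receives the one among these contracts that its midpoint prefers.
\item Each user waits as the contract requires and makes a trip drawn from its lottery.
\end{enumerate}

\subsection{The Lottery Design Problem}

Fix a flow and one class, and normalize the mass of the class to one. Suppose its types are $\theta_1<\dots<\theta_m$, with masses $\nu_i>0$. Put $u_k=\sum_{i\le k}\nu_i$. Let $F$ be the distribution function of the types and $G$ that of the arrival times.

Index arrivals by their \emph{rank} $v\in[0,1]$. Rank $v$ has arrival time $t(v)=G^{-1}(v)$. Its route is drawn from the conditional law of the flow given $t(v)$, and has mean cost $e(v)\ge0$.

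Let $\mathcal X$ be the set of tuples $X=(X_1,\dots,X_m)$ of distribution functions on $[0,1]$ such that
\[
X_1\ge\dots\ge X_m,\qquad \sum_i\nu_iX_i(v)=v\quad\text{for all }v .
\]
Type $i$ draws its rank from $X_i$. The second condition says that the given flow is reproduced. The cost of lottery $i$ to type $\theta$ is
\begin{equation}\label{eq:V}
V_i(\theta)=\int e\dd X_i+\beta\int_{-\infty}^{\theta}X_i(G(t))\dd t
+\gamma\int_\theta^\infty\bigl(1-X_i(G(t))\bigr)\dd t .
\end{equation}
Thus $V_i'=(\beta+\gamma)X_i\circ G-\gamma$ almost everywhere, and $V_i-V_{i+1}$ is nondecreasing. In particular,
\[
d_i^-:=V_{i+1}(\theta_{i+1})-V_{i+1}(\theta_i)\ \le\ d_i^+:=V_i(\theta_{i+1})-V_i(\theta_i).
\]
The operator solves the linear problem
\begin{equation}\label{eq:LP}
\min_{X\in\mathcal X,\ U\in\mathbb R^m}\ \sum_i\nu_iU_i
\quad\text{s.t.}\quad U_i\ge V_i(\theta_i)\ \ (i\le m),\qquad
d_i^-\le U_{i+1}-U_i\le d_i^+\ \ (i<m),
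\end{equation}
and sets $b_i=U_i-V_i(\theta_i)$.

Each $X_i$ has density at most $1/\nu_i$. Hence $\mathcal X$ is convex and compact in the uniform norm, and $V_i(\theta)$ is continuous and affine in $X$. Problem \eqref{eq:LP} therefore has a solution.

\section{Strategyproofness Analysis}\label{sec:sp}

We use the same price-taking notion as \cite{SK}, which follows \cite{AB}.

\begin{definition}[Strategyproofness]
A toll-free mechanism is strategyproof if, within each class,
$W(\theta;x_\theta,b_\theta)\le W(\theta;x_{\theta'},b_{\theta'})$ for all $\theta,\theta'\in\T$.
\end{definition}

\begin{lemma}[Incentives]\label{lem:IC}
In any feasible solution of \eqref{eq:LP}, each type $\theta_i$ weakly prefers contract $i$ to every other contract. In the slot mechanism, no user gains more than $(\beta+\gamma)\Delta/2$ by misreporting.
\end{lemma}

\begin{proof}
Put $W_i=V_i+b_i$. The last constraints in \eqref{eq:LP} say that $W_i-W_{i+1}$ is nonpositive at $\theta_i$ and nonnegative at $\theta_{i+1}$. This difference is nondecreasing. Hence $W_i(\theta_j)$ is nonincreasing in $i$ for $i\le j$ and nondecreasing for $i\ge j$. The second claim follows because each $W_i-W_j$ is $(\beta+\gamma)$-Lipschitz and each user is within $\Delta/2$ of the midpoint of the true slot.
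\end{proof}

The cost of these constraints has a dual description. For a probability vector $\pi\in\mathbb R^m$, put $\Pi_k=\sum_{i\le k}\pi_i$ and
\[
\mathcal L(\pi,X)=\sum_i\pi_iV_i(\theta_i)
+\sum_{k<m}\min\bigl\{(\Pi_k-u_k)d_k^-,\ (\Pi_k-u_k)d_k^+\bigr\}.
\]

\begin{lemma}[Dual formula]\label{lem:dual}
The value of \eqref{eq:LP} is $\max_\pi\min_{X\in\mathcal X}\mathcal L(\pi,X)$.
\end{lemma}

\begin{proof}
Fix $X$ and attach multipliers $\pi_i\ge0$ to the constraints $U_i\ge V_i(\theta_i)$. The other constraints allow a constant to be added to $U$, so the dual function is finite only when $\sum_i\pi_i=1$. In that case
\[
\sum_i(\nu_i-\pi_i)U_i=\sum_{k<m}(\Pi_k-u_k)(U_{k+1}-U_k).
\]
By linear programming duality, the value for fixed $X$ is $\max_\pi\mathcal L(\pi,X)$. The function $\mathcal L$ is continuous, and it is concave in $\pi$. It is affine in $X$, because $d_k^-\le d_k^+$ throughout $\mathcal X$. For a continuous concave-convex function on a product of compact convex sets, the minimum and maximum may be exchanged \cite{Sion}.
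\end{proof}

\section{Efficiency Analysis}\label{sec:eff}

\subsection{Upper Bound}

\begin{theorem}[Guarantee on every network]\label{thm:upper}
Under Assumptions~\ref{asm:users} and~\ref{asm:cost}, every feasible flow $\rho$ is the flow of a strategyproof toll-free mechanism with social cost at most $(2+\kappa)J(\rho)$. In particular,
\[
\JTF\le(2+\kappa)J^* .
\]
If there are finitely many types, the solutions of \eqref{eq:LP} meet this bound.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

By Lemma~\ref{lem:dual}, it suffices to answer each $\pi$ with a suitable $X$. We encode $\pi$ as a monotone function $\psi$ with $\psi(u_k)=\Pi_k$. We encode $X$ as a random cutoff $\xi(v)$: the ranks up to $v$ go to the earliest fraction $\xi(v)$ of the types. If the cutoff at time $t$ is $u$ and $F(t)=f$, then that time contributes to $\mathcal L$ at most
\[
\Lambda(u,f)=\begin{cases}\beta(\psi(u)-f),&u>f,\\ \gamma(f-\psi(u)),&u<f,\end{cases}
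\]
where $\Lambda(f,f)$ is defined as the smaller of the two expressions. The following lemma supplies the cutoff.

\begin{lemma}[Random monotone rearrangement]\label{lem:key}
Let $\psi:[0,1]\to[0,1]$ be continuous, nondecreasing and piecewise linear with finitely many pieces, with $\psi(0)=0$ and $\psi(1)=1$. There is a random nondecreasing function $\xi:[0,1]\to[0,1]$ such that
\begin{enumerate}
\item[(a)] $\E\,\xi(v)=v$ for all $v$;
\item[(b)] $\E\,\Lambda(\xi(v),f)\le(2+\kappa)\bigl(\beta(v-f)_++\gamma(f-v)_+\bigr)$ for all $v,f\in[0,1]$;
\item[(c)] $v\mapsto\E\,\psi(\xi(v))$ is $(2+\kappa)$-Lipschitz.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:key}.
\end{proof}

Property (a) preserves the flow, (b) controls schedule costs, and (c) controls route costs. The sorted assignment $\xi(v)=v$ fails (b), because $\Lambda(v,\cdot)$ jumps at $v$ whenever $\psi(v)\ne v$. The construction moves the cutoff a random distance in one direction, which smooths the jump. It then restores the mean by occasional long moves in the other direction.

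\begin{corollary}[Slot reporting]\label{cor:slot}
Under the same assumptions and truthful slot reports, the slot mechanism has social cost at most
$(2+\kappa)J^*+(3+\kappa)\max\{\beta,\gamma\}N\Delta/2$.
\end{corollary}

\begin{proof}
Moving all types to their slot midpoints changes the cost of any assignment by at most $\max\{\beta,\gamma\}N\Delta/2$. Apply this once to the DSO and once to the mechanism, and use Theorem~\ref{thm:upper} for the midpoints.
\end{proof}

\subsection{Matching Lower Bound}

\begin{theorem}[Tightness]\label{thm:lower}
For all $\beta,\gamma,\varepsilon>0$ there is an instance with $\JTF\ge(2+\kappa-\varepsilon)J^*$ and $J^*>0$. Its network is a series of bottlenecks with equal constant capacities and zero free-flow costs, used by through and local traffic.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

In this instance the DSO schedules a small group late, and that group slightly prefers the earlier time held by a large group. Deterring the small group requires the whole large group to wait. Accommodating it makes some members of the large group very late. Theorems~\ref{thm:upper} and~\ref{thm:lower} together give \eqref{eq:main}.

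\section{Discussion}\label{sec:disc}

\subsection{Operational Implications}

The factor is $3$ for symmetric penalties and $6$ for $\gamma/\beta=4$. It does not grow with the size of the network or the length of the peak. Subtracting the cheapest route cost of each class changes no incentives, so the bound also holds for costs net of the unavoidable free-flow cost.

The slot mechanism needs no prior, since it uses only the reported slot counts. The mechanism of Theorem~\ref{thm:upper} also remains strategyproof if each user's entire cost is multiplied by a private value of time. The efficiency bound then holds for costs measured in units of time.

\subsection{Role of Tolling}

One example separates the effects of randomization and of the cost function. Take a single bottleneck with capacity one and zero free-flow cost. For $\epsilon>0$, let $\T=[-1-\epsilon,1+\epsilon]$ and let the types have density $1+\epsilon$ on $[-1,1]$. Every feasible flow then uses the full capacity at all times.

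\begin{proposition}[Lotteries and the shape of the cost]\label{prop:example}
In this example the following hold.
\begin{enumerate}
\item[(a)] For the cost $|\theta-t|$ we have $\JTF=J^*$, while every strategyproof toll-free mechanism without lotteries costs at least $J^*/\epsilon$.
\item[(b)] For the cost $(\theta-t)^2$ we have $\JTF\ge J^*/\epsilon$.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:example}.
\end{proof}

With a kink at $t=\theta$, a chance of arriving on time penalizes a small misreport to first order. A smooth cost offers no such penalty. Part (b) thus supports the conclusion of \cite{SK} that tolls matter for quadratic costs, and extends it to all toll-free rules in this example. For piecewise linear costs, tolls never improve on the best toll-free rule by more than the factor $2+\kappa$.

\section{Conclusion}\label{sec:concl}

For nonatomic, risk-neutral users with common piecewise linear schedule costs and observable origins and destinations, giving up tolls multiplies the social cost by exactly $2+\kappa$ in the worst case. We have not determined the worst ratio at a single bottleneck, where it may be smaller, or the worst ratio when waiting cannot be imposed. Privately known ratios $\gamma/\beta$ and dominant strategies in finite populations also remain open.

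\appendix
\section{Proof Details}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

The flow of every class is kept fixed, so feasibility is automatic and the classes can be treated separately. Consider one class of mass one, and let $J$ be its least matching cost.

\paragraph{Step 1: Finitely many types.}
Fix $\pi$. Let $\psi$ interpolate the points $(u_k,\Pi_k)$, $0\le k\le m$, linearly, and take $\xi$ from Lemma~\ref{lem:key}. Define
\[
I_i(u)=\min\{1,(u-u_{i-1})_+/\nu_i\},\qquad X_i(v)=\E\,I_i(\xi(v)).
\]
We have $\sum_i\nu_iI_i(u)=u$ and $\sum_i\pi_iI_i(u)=\psi(u)$. Property (a) and monotonicity give $X\in\mathcal X$. By (c), the route costs contribute at most $(2+\kappa)\int_0^1e(v)\dd v$ to $\mathcal L(\pi,X)$.

By \eqref{eq:V}, the rest of $\mathcal L$ is an integral over time. Suppose that $t$ is not a type and that $k$ types lie below it, so that $F(t)=u_k$. The integrand at $t$ is the expectation, for $u=\xi(G(t))$, of
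\[
\beta\sum_{i>k}\pi_iI_i(u)+\gamma\sum_{i\le k}\pi_i\bigl(1-I_i(u)\bigr)
+\min_{j\in\{k,k+1\}}(\Pi_k-u_k)\bigl((\beta+\gamma)I_j(u)-\gamma\bigr).
\]
The last term is zero for $k\in\{0,m\}$. The minimum commutes with the integrals because $I_k\ge I_{k+1}$.

If $u\ge u_k$, the choice $j=k$ bounds this expression by
\[
\beta(\psi(u)-\Pi_k)+\beta(\Pi_k-u_k)=\beta(\psi(u)-u_k).
\]
If $u\le u_k$, the choice $j=k+1$ bounds it by $\gamma(u_k-\psi(u))$. So it is at most $\Lambda(u,F(t))$, and (b) gives
\[
\mathcal L(\pi,X)\le(2+\kappa)\Bigl[\int_0^1e(v)\dd v+\int\bigl(\beta(G-F)_++\gamma(F-G)_+\bigr)\dd t\Bigr].
\]
In any matching, a mass of at least $(G-F)_+(t)$ arrives by $t$ and prefers a time after $t$. A mass of at least $(F-G)_+(t)$ does the reverse. The bracket is therefore at most $J$. By Lemma~\ref{lem:dual}, the value of \eqref{eq:LP} is at most $(2+\kappa)J$. Give every unoccupied report the contract it prefers among the $m$ contracts. By Lemma~\ref{lem:IC}, the mechanism is strategyproof.

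\paragraph{Step 2: Arbitrary distributions.}
Round the types to slots of width $\Delta\to0$ and apply Step~1 with the same flow. The matching costs tend to $J$. The waiting costs are uniformly bounded: the smallest is at most the social cost, and strategyproofness bounds their differences by the largest possible trip cost. The joint laws of $(\theta,x,b)$ thus lie on a common compact metric space, and a subsequence converges weakly.

The limit law has the given type distribution and flow, and mean cost at most $(2+\kappa)J$. Each point of its support is a limit of support points of the approximating laws. Hence $W(\theta;x,b)\le W(\theta;x',b')$ for any two support points $(\theta,x,b)$ and $(\theta',x',b')$.

Let $\mathcal M$ be the closed convex hull of the contracts in the support. Let $(x_\theta,b_\theta)$ be the conditional mean of the contract given $\theta$. Since $W$ is affine in the contract, this preserves the flow and the cost, and $(x_\theta,b_\theta)$ minimizes $W(\theta;\cdot)$ on $\mathcal M$ for almost every type. For all remaining $\theta$, choose a minimizer on the compact set $\mathcal M$ measurably. The resulting mechanism is strategyproof. \qed

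\subsection{Proof of Lemma~\ref{lem:key}}\label{app:key}

Where $\psi(v)=v$, put $\xi(v)=v$. Then (a) and (b) hold at $v$. The other points form finitely many open intervals $(v_0,v_1)$ whose ends are fixed by $\psi$. On each of them we construct $\xi$ with values in $[v_0,v_1]$, so the pieces form a nondecreasing function. By (a), $\xi(v)$ tends in probability to an end of the interval when $v$ does. Thus $\E\,\psi(\xi(v))$ is continuous at the ends, and it suffices to prove (c) within each interval.

The reflection $u\mapsto1-u$, applied to $u$, $v$, $f$ and the values of $\psi$, exchanges $\beta$ and $\gamma$ and preserves $\kappa$. We may therefore assume that $\psi(u)>u$ on $(v_0,v_1)$.

\subsubsection{A change of variable}

Put $\eta=1/(1+\kappa)\le1/2$ and $\sigma=1-\eta$. Let $\omega$ be uniform on $[\sigma,1]$, and set
\[
L=\E[1/\omega]=\frac{\ln(1/\sigma)}{\eta},\qquad \bar\tau=1-\frac1L,\qquad \bar\alpha=L-1 .
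\]
The series $L=\sum_{j\ge0}\eta^j/(j+1)$ shows that $0<\bar\alpha\le\eta$.

Let $y$ solve $sy'(s)=\psi(y(s))-y(s)$ with $y(1)\in(v_0,v_1)$. This is an autonomous Lipschitz equation in $\ln s$, so $y$ is an increasing $C^1$ bijection from $(0,\infty)$ to $(v_0,v_1)$. It satisfies $(sy)'=\psi(y)$. The function
\[
g(s)=s^2y'(s)
\]
is positive. It is nondecreasing, since $\mathrm dg=s\dd(\psi\circ y)$. Define
\[
n(s)=\E\,y(\omega s),\qquad p(s)=\E\,\psi(y(\omega s))=\frac{y(s)-\sigma y(\sigma s)}{\eta},
\]
\[
\varphi=y-n,\qquad D=p-n=sn',\qquad h(s)=n(s)-y(\sigma s).
\]
At $s=\infty$, put $y=n=p=v_1$ and $\varphi=D=0$. We have
\begin{equation}\label{eq:facts}
0\le p'\le y'/\eta,\qquad 0<n'\le Ly',\qquad \varphi\ge\bar\tau D .
\end{equation}
The first claim follows from the two formulas for $p$. The second follows from $s^2n'(s)=\E[g(\omega s)/\omega]$. For the third, write
\[
sD(s)=\frac1\eta\int_\sigma^1g(sx)\frac{\mathrm dx}{x},\qquad
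s\varphi(s)=\frac1\eta\int_\sigma^1\Bigl(1-\frac\sigma x\Bigr)g(sx)\frac{\mathrm dx}{x}.
\]
The mean of $1-\sigma/x$ under the normalized measure $\mathrm dx/x$ is $\bar\tau$. Both factors are nondecreasing, so Chebyshev's integral inequality applies.

For $\tau\in[0,1]$, let
\[
\chi_\tau=\varphi+\tau n=y-(1-\tau)n .
\]
By \eqref{eq:facts}, $\chi_\tau$ is nondecreasing when $\tau\ge\bar\tau$. For smaller $\tau$ we need two estimates.

\subsubsection{Two chord inequalities}

\begin{lemma}\label{lem:chord}
Let $0<s<z\le\infty$ and $0<\tau<\bar\tau$, and suppose that $\chi_\tau(z)\le\chi_\tau(s)$. Write $[k]=k(z)-k(s)$ for a function $k$.
\begin{enumerate}
\item[(i)] We have $\tau\varphi(z)\le\bar\tau(1-\tau)h(s)$.
\item[(ii)] If $[\chi_\tau]=0$, then $\chi_\tau'(s)\,[p]\le y'(s)\,[n]$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $z=\infty$, then $\varphi(z)=0$ and $0\le[p]\le[n]$. Both claims follow, as $\chi_\tau'\le y'$. Let $z<\infty$, and rescale the argument so that $s=1$. Put
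\[
\alpha=\frac{\tau}{1-\tau},\qquad \delta=\frac{\tau}{\bar\tau}.
\]
The hypothesis reads $[\varphi]+\alpha[y]\le0$. We also record that
\begin{equation}\label{eq:alpha}
\bar\alpha-\alpha=L(1+\alpha)(\bar\tau-\tau)=\bar\alpha(1+\alpha)(1-\delta).
\end{equation}

\emph{Step 1: Comparison with a step function.}
Since $0<D(1)\le Lg(1)$, there is $a\in[\sigma,1)$ with $D(1)=g(1)\ln(1/a)/\eta$. The claims and \eqref{eq:facts} are homogeneous, so we multiply $y$ and all derived functions by a constant to obtain $g(1)=a$.

We compare $g$ with $\tilde g(x)=a\mathbf 1_{x>a}$, which corresponds to $\tilde y(x)=(1-a/x)_+$. For this function, $\tilde n(x)=H(a/x)$ and $\tilde\varphi(x)=\Phi(a/x)$ when $x\ge a$, where
\[
H(x)=\begin{cases}1-Lx,&0<x\le\sigma,\\ (1-x+x\ln x)/\eta,&\sigma\le x\le1,\end{cases}
\qquad \Phi(x)=1-x-H(x).
\]
The function $\Phi$ is concave, with $\Phi'(x)=\min\{L,\ln(1/x)/\eta\}-1$. Also $\Phi(x)\le\bar\alpha x$, with equality for $x\le\sigma$.

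The difference $g-\tilde g$ is nonnegative on $[\sigma,a]$, nonpositive on $(a,1]$, and nonnegative on $[1,\infty)$. The choice of $a$ gives $\int_\sigma^1(g-\tilde g)\,x^{-1}\dd x=0$. Consequently
\begin{equation}\label{eq:cross}
\int_\sigma^1k(x)\,\frac{g(x)-\tilde g(x)}{x^2}\dd x\le0
\quad\text{whenever $k(x)/x$ is nondecreasing on $[\sigma,1]$.}
\end{equation}
With $P_z(x)=\Pr(\omega z\le x)$ and $\mathrm dy=g(x)x^{-2}\dd x$, we have
\[
\varphi(1)=\int_\sigma^1P_1\dd y,\qquad h(1)=\int_\sigma^1(1-P_1)\dd y,
\]
\[
[\varphi]+\alpha[y]=\int_1^z(P_z+\alpha)\dd y-\int_\sigma^1(P_1-P_z)\dd y .
\]
Inequality \eqref{eq:cross} applies to $k=P_1$, $k=P_1-1$ and $k=P_1-P_z$. Indeed, $\eta k(x)/x$ equals $1-\sigma/x$, $1-1/x$ and $\min\{1-\sigma/x,1-1/z\}$, respectively. Using also $g\ge\tilde g$ on $[1,z]$, we obtain
\[
\varphi(1)\le\Phi(a),\qquad h(1)\ge H(a),\qquad [y]\ge a-\frac az,\qquad
\Phi\Bigl(\frac az\Bigr)\le\Phi(a)-\alpha\Bigl(a-\frac az\Bigr).
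\]

Let $S(x)=\int_0^1\Phi'(x+r(a-x))\dd r$ be the slope of the chord of $\Phi$ over $[x,a]$. It is continuous and nonincreasing on $(0,a]$, and $S(a/z)\ge\alpha$. Let $a_0$ be the largest $x\in[a/z,a]$ with $S(x)\ge\alpha$. Either $a_0=a$ or $S(a_0)=\alpha$. In both cases
\begin{equation}\label{eq:a0}
\Phi(a_0)=\Phi(a)-\alpha(a-a_0),\qquad [y]\ge a-a_0 .
\end{equation}
It follows that $\varphi(z)\le\varphi(1)-\alpha[y]\le\Phi(a_0)\le\bar\alpha a_0$.

\emph{Step 2: Proof of (i).}
Since $\bar\alpha=L\bar\tau$, it suffices to show that
\begin{equation}\label{eq:goal}
L\alpha a_0\le H(a).
\end{equation}
Suppose first that $a_0\le\sigma$. The function $\lambda/(1-e^{-\lambda})=\frac\lambda2+\frac\lambda2\coth\frac\lambda2$ is convex. It equals $1$ at $\lambda=0$ and $1+\bar\alpha$ at $\lambda=\ln(1/\sigma)$. It is therefore at most $1+\alpha$ at
\[
\lambda=(\alpha/\bar\alpha)\ln(1/\sigma)=\eta\alpha/\bar\tau .
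\]
The tangent to the convex function $1-x+x\ln x$ at $x=e^{-\lambda}$ gives
\[
\eta H(a)\ge1-e^{-\lambda}-\lambda a\ge\lambda\Bigl(\frac1{1+\alpha}-a\Bigr).
\]
Equivalently, $\tau\bigl(1-(1+\alpha)a\bigr)\le\bar\tau H(a)$. Since $\Phi(a_0)=\bar\alpha a_0$, the identity in \eqref{eq:a0} reads $(\bar\alpha-\alpha)a_0=1-(1+\alpha)a-H(a)$. Hence $\tau(\bar\alpha-\alpha)a_0\le(\bar\tau-\tau)H(a)$. By \eqref{eq:alpha}, this is \eqref{eq:goal}. The argument applies to any pair $\alpha\in(0,\bar\alpha)$, $a_0\le\sigma$ that satisfies the identity in \eqref{eq:a0}.

Now suppose that $a_0>\sigma$. On $[\sigma,a]$,
\[
S'(x)=-\frac1\eta\int_0^1\frac{1-r}{x+r(a-x)}\dd r\le-\frac1{2\eta}\le-1 .
\]
Thus $(xS(x))'\le\bar\alpha-\sigma\le0$, and $\alpha a_0\le a_0S(a_0)\le\sigma S(\sigma)$. As $0<S(\sigma)<\bar\alpha$, the first case applies to the pair $S(\sigma),\sigma$. It gives $L\sigma S(\sigma)\le H(a)$, which proves \eqref{eq:goal}.

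\emph{Step 3: Proof of (ii).}
Here $[n]=(1+\alpha)[y]$. We must show that $q[p]\le[n]$, where
\[
q=\chi_\tau'(1)/y'(1)=1-(1-\tau)\ln(1/a)/\eta .
\]
If $a_0>\sigma$, convexity of $\ln(1/x)$ gives
\[
\frac1{1-\tau}\le1+S(a_0)\le\frac12\Bigl(\frac{\ln(1/a)}\eta+L\Bigr).
\]
Hence $q\le(1-\tau)L-1\le\bar\alpha\le\eta$. By \eqref{eq:facts}, $q[p]\le[y]\le[n]$.

If $a_0\le\sigma$, put $R=(a-\sigma)/\eta\in[0,1)$ and $Y(x)=x-\Phi(x)/\bar\alpha$. Then $Y(\sigma)=0$ and $Y(1)=1$. On $[\sigma,1]$ the derivative $Y'(x)=\ln(x/\sigma)/(\eta\bar\alpha)$ is concave and vanishes at $\sigma$. Therefore
\[
Y(a)=R\int_0^\eta Y'(\sigma+Rx)\dd x\ge R^2 .
\]
By \eqref{eq:a0}, $(\bar\alpha-\alpha)(a-a_0)=\bar\alpha Y(a)$. With \eqref{eq:alpha} this gives
\[
(1-\delta)[n]\ge(1-\delta)(1+\alpha)(a-a_0)=Y(a)\ge R^2 .
\]
Next, $\bar\tau D(z)\le\varphi(z)=\varphi(1)-\tau[n]\le\Phi(a)-\tau[n]$. Direct substitution gives $\Phi(a)/\bar\tau=1-H(a)-Y(a)$ and $D(1)=1-R-H(a)$. Hence
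\[
[p]=[n]+D(z)-D(1)\le(1-\delta)[n]+R-Y(a).
\]
Multiplying by $R$ and using the two lower bounds above,
\[
R[p]\le R(1-\delta)[n]+R^2(1-R)\le(1-\delta)[n].
\]
Finally, $1-\tau=1-\delta+\delta/L$, so
\[
q=(1-\delta)\Bigl(1-\frac{\ln(1/a)}\eta\Bigr)+\delta\,\frac{\ln(a/\sigma)}{\eta L}\le(1-\delta)R+2\delta R .
\]
Here we used $\ln(1/a)\ge1-a$ and $\ln(a/\sigma)\le2(a-\sigma)$. Thus $q[p]\le(1-\delta^2)[n]\le[n]$.
\end{proof}

\subsubsection{The rearrangement}

Let $z_\tau(s)$ be the least minimizer of $\chi_\tau$ on $[s,\infty]$. It is nondecreasing in $s$. Draw $\tau$ uniformly from $[0,1]$, independently of $\omega$, and define
\[
\xi(y(s))=y\bigl(\omega\,z_\tau(s)\bigr),\qquad 0<s<\infty .
\]
This function is nondecreasing and takes values in $[v_0,v_1]$.

Since $n$ is strictly increasing, comparing the minimizers of $\varphi+\tau n$ for two values of $\tau$ shows that $z_\tau(s)$ is nonincreasing in $\tau$ and that $\varphi(z_\tau(s))$ is nondecreasing in $\tau$. The set of $\tau$ with $z_\tau(s)=s$ is an interval $[\tau_0(s),1]$, where $0<\tau_0(s)\le\bar\tau$. In the first two steps we fix $s$, put $v=y(s)$, and omit $s$ from $z_\tau$ and $\tau_0$.

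\paragraph{Step 1: Property (a).}
The function $\tau\mapsto\min_{z\ge s}\chi_\tau(z)$ is concave and Lipschitz, with derivative $n(z_\tau)$ almost everywhere. It equals $0$ at $\tau=0$ and $y(s)$ at $\tau=1$. Hence
\begin{equation}\label{eq:mean}
\E\,\xi(v)=\int_0^1n(z_\tau)\dd\tau=y(s)=v .
\end{equation}

\paragraph{Step 2: Property (b).}
Let $f\le v$, $z\ge s$ and $u=y(\omega z)$. Integrating the identity $\bigl(x(y(x)-f)\bigr)'=\psi(y(x))-f$ over the part of $[\sigma z,z]$ where $y\le f$ gives
\[
\E\bigl[(\psi(u)-f)\mathbf 1_{u\le f}\bigr]=\kappa\bigl(f-y(\sigma z)\bigr)_+ ,
\]
because $\sigma/\eta=\kappa$. For $z=\infty$ both sides vanish. Since $\psi(u)\ge u$, we have
\[
\Lambda(u,f)=\beta(\psi(u)-f)-(\beta+\gamma)(\psi(u)-f)\mathbf 1_{u\le f}.
\]
Moreover $(\beta+\gamma)\kappa\ge\beta(1+\kappa)$. Therefore $\E\,\Lambda(\xi(v),f)\le\beta Q(f)$, where
\[
Q(f)=\int_0^1\Bigl(p(z_\tau)-f-(1+\kappa)\bigl(f-y(\sigma z_\tau)\bigr)_+\Bigr)\dd\tau .
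\]
The formula for $p$ gives $(1+\kappa)(v-y(\sigma s))=D(s)+h(s)$. Using \eqref{eq:mean}, and keeping the last term of $Q$ only for $\tau\ge\tau_0$, we get
\[
Q(v)\le\int_0^{\tau_0}D(z_\tau)\dd\tau-(1-\tau_0)h(s).
\]
For $0<\tau_1<\tau_0$, we apply \eqref{eq:facts}, the monotonicity of $\varphi(z_\tau)$ and Lemma~\ref{lem:chord}(i):
\[
\int_0^{\tau_1}D(z_\tau)\dd\tau\le\frac{\tau_1\varphi(z_{\tau_1})}{\bar\tau}\le(1-\tau_1)h(s).
\]
Letting $\tau_1\uparrow\tau_0$ shows that $Q(v)\le0$. As $Q$ is $(2+\kappa)$-Lipschitz, (b) follows for $f\le v$.

For $f>v$, note that $\Lambda(u,f)-\gamma f$ is nonincreasing in $f$ whenever $\psi(u)\ge u$. Hence
\[
\E\,\Lambda(\xi(v),f)\le\beta Q(v)+\gamma(f-v)\le\gamma(f-v).
\]

\paragraph{Step 3: Property (c).}
For fixed $\tau$, the set $Z_\tau=\{s\in(0,\infty]:z_\tau(s)=s\}$ is closed in $(0,\infty]$, and $z_\tau(s)$ is its first point at or after $s$. Let $(s,z)$ be a component of its complement, with $s>0$. Then $\chi_\tau(s)=\chi_\tau(z)$. At any smaller parameter the value at $z$ is strictly below the value at $s$, so $\tau=\tau_0(s)$. Also $\tau<\bar\tau$, since otherwise the complement is empty.

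For $k\in\{n,p\}$, the Stieltjes measure of $k\circ z_\tau$ consists of $\mathbf 1_{Z_\tau}\mathrm dk$ and an atom of size $[k]$ at the left end of each such component. Let $A_k$ be the average of these atomic parts over $\tau$. Then
\[
\mathrm d\!\int_0^1k(z_\tau(s))\dd\tau=(1-\tau_0(s))\dd k+A_k .
\]
For $k=n$, equation \eqref{eq:mean} gives $A_n=q(s)\dd y$, where $q(s)=\chi'_{\tau_0(s)}(s)/y'(s)\ge0$.

Applying Lemma~\ref{lem:chord}(ii) to each atom gives $qA_p\le A_n$. Each atom also satisfies $[p]\le[y]/\eta\le[n]/\eta$. Thus $A_p\le A_n/\eta$, and $A_p$ vanishes on $\{q=0\}$. It follows that $A_p\le\mathrm dy$. By \eqref{eq:facts},
\[
\mathrm d\,\E\,\psi\bigl(\xi(y(s))\bigr)=(1-\tau_0)\dd p+A_p\le(1/\eta+1)\dd y=(2+\kappa)\dd y .
\]
This proves (c). \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

By rescaling costs and reversing time if necessary, assume that $\beta=1$ and $\gamma=\kappa$. Fix $\theta_0\in(0,1)$ and $K\ge(1+\kappa)/(1-\theta_0)$. Put $t_1=\theta_0+1/\kappa$ and $\T=[0,3]$.

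\paragraph{Step 1: The instances.}
For a large integer $j$, take $j$ links in series. Each has capacity $j$ and zero free-flow time and cost. A through class uses all links. It has mass $K$ of type $0$ and mass $1$ of type $\theta_0$. Let
\[
E_j=[0,K/j]\cup[t_1,t_1+1/j].
\]
Each link also has a local class that uses only that link, with type density $j$ on $\T\setminus E_j$.

Serve the local users on time, the large through group in the first part of $E_j$, and the small group in the second. Since $c(\theta_0,t_1)=1$, this shows that $J^*\le1+O(1/j)$. Also $J^*>0$, because a positive mass cannot arrive at a single instant.

\paragraph{Step 2: The limit of the through flow.}
Demand on each link is $3j$, so every feasible flow saturates every link. If the through class has arrival measure $\rho$, each local class has arrival measure $j\dd t-\rho$. Since $c(\theta,t)\ge|\theta-t|$, each of the $j$ local classes costs at least the $L^1$ distance between the cumulative functions of $\rho$ and $j\mathbf 1_{E_j}\dd t$.

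Consider strategyproof mechanisms whose costs stay bounded along a sequence $j\to\infty$. The distance above is then $O(1/j)$, so $\rho$ converges weakly to mass $K$ at $0$ and mass $1$ at $t_1$. Along a further subsequence the contracts of the two through types converge. The limit lotteries are supported on $\{0,t_1\}$, and the incentive inequalities hold in the limit.

\paragraph{Step 3: The cost in the limit.}
Let $q$ and $q'=1-q/K$ be the probabilities of time $0$ for the small and the large group. Let $b'$ be the waiting cost of the large group. The small group incurs $\theta_0$ at time $0$ and $1$ at time $t_1$. Its incentive constraint gives $b'\ge(1-\theta_0)(q'-q)$, so $Kb'\ge(1+\kappa)(q'-q)_+$. Since $c(0,t_1)=1+\kappa\theta_0$, the cost of the through class is at least
\begin{align*}
q\theta_0+(1-q)+q(1+\kappa\theta_0)+Kb'
&\ge1+(1+\kappa)\theta_0\bigl(q+(q'-q)_+\bigr)\\
&\ge1+(1+\kappa)\theta_0(1-1/K).
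\end{align*}
The last quantity is thus a lower bound on $\liminf_j\JTF/J^*$. It tends to $2+\kappa$ as $\theta_0\to1$, which forces $K\to\infty$. \qed

\subsection{Proof of Proposition~\ref{prop:example}}\label{app:example}

In every feasible flow, arrival times are uniform on $\T$. Write $U(\theta)$ for the cost of type $\theta$ in a strategyproof mechanism, and $\bar U$ for its mean on $[-1,1]$.

(a) Every assignment has mean cost at least $\E|t|-\E|\theta|=\epsilon/2$. Serve a report $\theta\in[-1,1]$ on time with probability $1/(1+\epsilon)$. Otherwise draw a uniform time from the nearer of $[-1-\epsilon,-1]$ and $[1,1+\epsilon]$. Treat a report outside $[-1,1]$ as the nearest endpoint. This mechanism is feasible and uses no waiting. It is strategyproof, because a truthful report is best in both events. Its mean cost is $\epsilon/2$, so $\JTF=J^*=N\epsilon/2$.

Now suppose that every report receives a single time. For $x\in(0,1)$, the mass of types below $x$ exceeds the capacity available before $x$. So some type $\theta<x$ is served at a time $t>x$. Every $x'\in[\theta,t]$ can choose this contract, which gives $U(x')\le U(\theta)-(x'-\theta)$. As $U$ is a minimum of $1$-Lipschitz functions, equality holds, and $U'(x)=-1$. Symmetrically, $U'=1$ on $(-1,0)$. Since $U\ge0$, we get $U(x)\ge1-|x|$ and $\bar U\ge1/2$.

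(b) The assignment $t=(1+\epsilon)\theta$ gives $J^*\le N\epsilon^2/3$. In a strategyproof mechanism, $U$ is Lipschitz and the envelope condition gives $U'(\theta)=2(\theta-\E[t\mid\theta])$ almost everywhere. Since $b_\theta\ge0$,
\[
\E[t^2\mid\theta]\le U(\theta)-\theta U'(\theta)+\theta^2 .
\]
Average over $[-1,1]$, integrate by parts and use $U(\pm1)\ge0$. This gives $(1+\epsilon)^2/3\le2\bar U+1/3$, so $\bar U\ge\epsilon/3$. \qed

\end{document}
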